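# Rank Instability in Sharing Networks with *a priori* Unions

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(\alpha,\beta)$-power indices of Aleandri, Ciardiello and Di Liddo rank firms, partitioned into sectors, by the licenses and sublicenses they can issue. We determine how much of such a ranking can be overturned by a fixed number $t$ of new links, when $\alpha\ge0$, $\beta>0$ and the number of sectors is unrestricted. Among networks with $n$ firms, the least possible number of pairs whose order is **not** strictly reversed is $\Theta(n^{11/8})$ for $t=1$, $\Theta(n^{5/4}(\log n)^{-1/4})$ for $t=2$, and $\Theta(n^{1+1/(2t)})$ for $t\ge3$. In particular, one link can reverse almost every pair.

In our extremal networks, all but $o(n)$ firms have restricted spillovers. If every firm has them, only $O(n)$ pairs can be reversed at fixed positive prices. We also show that the largest set of firms whose order one link can invert completely has size $(\frac12+o(1))(3n)^{2/3}$. At fixed prices, this size is asymptotically attained by the most powerful firms of a network.

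*Keywords:* Networks, Power indices, A priori unions, Rank stability

## 1. Introduction

A ranking of firms by technological power is computed from a list of agreements, and such a list is seldom complete or up to date. One would like to know how much the ranking can change when an agreement is added.

Aleandri et al. (2025) propose a family of power indices for networks in which firms are grouped into sectors. A license is worth $\alpha$ and a sublicense is worth $\beta$. The indices are Shapley values of games on the network, and they are local: the power of a firm depends only on the links of its neighbors in other sectors. Those authors show that a new link can raise the power of one firm and lower that of another (their Proposition 5). They also show that rankings do not depend on the prices, provided $\alpha>0$, when each firm deals with a single foreign sector (their Proposition 8). We ask how far such stability extends when the links change instead of the prices.

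In Section 2, we recall the indices and define reversed pairs. Counting these pairs is the usual measure of rank stability in link analysis (Borodin et al., 2005; see also Ng et al., 2001). The closest earlier result that we know is due to Lempel and Moran (2005). They show that a bounded number of link changes can reverse a constant fraction of the pairs under PageRank and HITS, whose scores depend on the whole graph. Work on undirected networks has examined the ranks of the endpoints of a new link (Boldi et al., 2023, 2026). We know of no earlier bound on link-induced reversals for the $(\alpha,\beta)$-indices.

In Section 3, we show that locality gives no protection against reversals. One link between two firms of the same sector can reverse all but $O(n^{11/8})$ pairs, and this order is optimal. We then find the optimal order for every fixed number of links. The construction uses the rounding method of Beck and Fiala (1981) and a standard large-prime argument for sums of unit fractions.

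In Section 4, we turn to the top of the ranking. We determine, with its leading constant, the largest number of firms whose order one link can invert.

The proofs are collected in the Appendix.

## 2. Rankings and new links in Sharing Networks

A *network* $(E,\Pi)$ on a set $N$ of $n$ firms consists of a simple undirected graph $E$ and a partition $\Pi$ of $N$ into $r\ge2$ sectors, the *a priori* unions.

**Preliminary notation.** For a firm $i$ and a set $S\subseteq N$:

- $S^i$ is the sector of $i$, and $S^{-i}=N\setminus S^i$;
- $N(i)$ is the set of neighbors of $i$, and $N(i,S)=N(i)\cap S$;
- $d_i=|N(i)|$ and $d_i(S)=|N(i,S)|$.

We write $f\lesssim g$ for $f=O(g)$ and $f\asymp g$ for $f=\Theta(g)$. Throughout, $\alpha\ge0$ and $\beta>0$.

**Definition 1** (Aleandri et al., 2025). The *$(\alpha,\beta)$-power index* of firm $i$ is $\varphi_i=\alpha a_i+\beta b_i$, where
$$a_i=d_i(S^{-i}),\qquad b_i=\sum_{h\in N(i,S^{-i})}\frac{d_h(S^{-i})}{d_h(S^i)}.$$

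We often use the equivalent form
$$\varphi_i=(\alpha-\beta)a_i+\beta c_i,\qquad c_i=\sum_{h\in N(i,S^{-i})}\frac{d_h}{d_h(S^i)}.\tag{1}$$

**Definition 2.** A *$t$-extension* of $(E,\Pi)$ is a network $(E',\Pi)$ obtained by adding $t$ links. Primes denote quantities computed in the extension. A pair $\{i,j\}$ is *reversed* if
$$(\varphi_i-\varphi_j)(\varphi_i'-\varphi_j')<0.$$
Every other pair, including a tied one, is *unreversed*. The *increment* of $i$ is $\Delta_i=(\varphi_i'-\varphi_i)/\beta$.

Two firms with equal increments form an unreversed pair.

**Example 3.** For $s=1,2,3$, let sector $S_s$ have $s$ firms. A fourth sector contains $u,v,h_1,h_2,h_3$ and 26 further firms. Join $u$ and $v$ to all of $S_1\cup S_2\cup S_3$. Join $h_s$ to all of $S_s$ and to $13(s-1)$ of the further firms. If the link $\{u,v\}$ is added, then for $i\in S_s$,
$$\varphi_i=3\alpha+\Big(11-\frac1s\Big)\beta,\qquad \varphi_i'=3\alpha+\Big(11+\frac1s\Big)\beta .$$
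The order of the three sectors is inverted.

The next result describes the increments in general. Let $U$ be the set of endpoints of the new links, and let $\gamma_u$ be the number of new links at $u$.

**Proposition 4.** *In a given extension, the increment of a firm $i\notin U$ depends only on $S^i$ and $N(i)\cap U$. If $S^i\cap U=\emptyset$, then*
$$\Delta_i=\sum_{u\in N(i)\cap U}\frac{\gamma_u}{d_u(S^i)}.\tag{2}$$

A firm has *restricted spillovers* if all its neighbors lie in one sector other than its own. Requiring this of every firm gives the restricted spillover property of Aleandri et al. (2025). That property limits reversals, and so do simple partitions.

**Proposition 5.** *Consider a $t$-extension of a network with $n$ firms and $r$ sectors.*

1. *If $t=1$, at most $\big(1-\frac1{3r-2}\big)\frac{n^2}2+2n$ pairs are reversed.*
2. *If $t=1$ and all sectors are singletons, at most $\frac{n^2}3+2n$ pairs are reversed.*
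3. *If $\alpha>0$ and every firm has restricted spillovers in $(E,\Pi)$, at most $2t(1+\beta/\alpha)n$ pairs are reversed.*

Thus, with a bounded number of sectors or with singleton sectors, a positive fraction of the pairs always survives a new link. This fails for general partitions.

## 3. On the number of reversed pairs

Let $M_t(n)$ be the least number of unreversed pairs over all networks with $n$ firms and all their $t$-extensions.

**Theorem 6.** *Fix $t\ge1$. For all $\alpha\ge0$, $\beta>0$ and all sufficiently large $n$,*
$$M_t(n)\asymp\begin{cases}n^{11/8}& t=1,\\[2pt] n^{5/4}(\log n)^{-1/4}& t=2,\\[2pt] n^{1+1/(2t)}& t\ge3.\end{cases}$$
*The implied constants and the threshold on $n$ depend only on $t$.*

Write the right-hand side as $nQ_n$, so that $Q_n$ is $n^{3/8}$, $(n/\log n)^{1/4}$ or $n^{1/(2t)}$ in the three cases. The theorem follows from two propositions.

**Proposition 7.** *For fixed $t$ and large $n$, every $t$-extension of a network with $n$ firms has $\Omega(nQ_n)$ pairs with equal increments.*

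**Proposition 8.** *For fixed $t$ and large $n$, there are a network with $n$ firms, a sector $S_0$ of size $O(Q_n)$, and a $t$-extension, none depending on $(\alpha,\beta)$, with the following properties.*

1. *The new links lie inside $S_0$, and every firm outside $S_0$ has all its neighbors in $S_0$.*
2. *For all $\alpha\ge0$ and $\beta>0$, there is a number $\Gamma$ such that every $i\notin S_0$ satisfies*
$$\varphi_i=\Gamma-\tfrac12\beta\Delta_i,\qquad \varphi_i'=\Gamma+\tfrac12\beta\Delta_i .$$
3. *Only $O(nQ_n)$ pairs of firms outside $S_0$ have equal increments.*

Outside $S_0$, the new ranking is the exact opposite of the old one, although no external degree has changed. For $t=1$, all but $O(n^{3/8})$ firms have restricted spillovers. The hypothesis of Proposition 5(3) therefore cannot be weakened from "every firm" to "almost every firm".

An informal count explains the exponent $11/8$. Suppose that the sectors have about $Q$ firms, that one endpoint is adjacent to all of them, and that the other misses about $\delta$ firms in each sector. Equal increments then arise in three ways:

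- Pairs within a sector contribute about $nQ$.
- Firms adjacent to both endpoints share about $Q\delta$ increments, and contribute about $n^2/(Q\delta)$.
- The remaining $n\delta/Q$ firms share about $Q$ increments, and contribute about $n^2\delta^2/Q^3$.

These terms balance at $Q=n^{3/8}$ and $\delta=n^{1/4}$. With two links, all scales of $\delta$ between $Q^{2/3}$ and $Q$ are equally useful, which produces the logarithm.

Distinct increments do not by themselves cause reversals. The main work in Proposition 8 is to prescribe the exact power of almost $n$ firms using only $O(Q_n)$ auxiliary firms.

## 4. On the reversal of the leading firms

Let $L(n)$ be the largest size of a set of firms all of whose pairs are reversed, over all networks with $n$ firms and all their 1-extensions. The firms in such a set are strictly ordered before the link is added, and are in the opposite order afterwards.

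**Theorem 9.** *Fix $\alpha\ge0$ and $\beta>0$. As $n\to\infty$,*
$$L(n)=\Big(\frac12+o(1)\Big)(3n)^{2/3}.$$
*This size is asymptotically attained by a set of firms that are more powerful than all other firms, both before and after the link is added.*

## Concluding Remarks

Without a restriction on the network or the partition, the number of pairs guaranteed to escape reversal by one link has order $n^{11/8}$. Confining attention to the leading firms does not restore stability.

These are worst-case statements about order. The reversed firms in our examples have nearly equal power, so the examples support reporting the gaps between index values together with the ranks.

We have kept $t$ fixed, and we do not know how many links are needed to reverse every pair. At least $\Omega(\sqrt{\log n})$ are necessary. Indeed, if all increments are distinct, Proposition 4 bounds each sector by $2^{2t+1}$ firms, and then leaves only $2^{O(t^2)}$ possible increments.

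## Appendix: Proofs

**Proof of Proposition 4.** A firm $i\notin U$ keeps its neighbors, so $a_i$ is unchanged. In (1), only the terms with $h\in U$ can change, and each change depends only on $h$ and $S^i$. If $S^i\cap U=\emptyset$, then $d_u(S^i)$ is unchanged while $d_u$ increases by $\gamma_u$. This gives (2). ∎

**Proof of Proposition 5.** Let $t=1$. If the firms outside $U$ have at most $k$ distinct increments, their reversed pairs form a $k$-partite graph. Adding the pairs that meet $U$ gives at most $(1-1/k)n^2/2+2n$ reversed pairs.

A sector disjoint from $U$ has at most three nonzero increments. Outside $U$, a sector containing exactly one endpoint has at most one, and a sector containing both has none. Hence we may take $k=3r-2$. With singleton sectors, (2) gives $\Delta_i\in\{0,1,2\}$, so we may take $k=3$. This proves the first two statements.

Under the hypothesis of the third, $b_i=0$ for all $i$. Thus $\varphi_i=\alpha a_i$ and $\varphi_i'=\alpha a_i+\beta b_i'$ for $i\notin U$, and only neighbors in $U$ contribute to $b_i'$. The old neighbors of $u\in U$ lie in one sector $S$, and $d_u'(N\setminus S)\le\gamma_u$. So $u$ contributes at most $\gamma_u$ to $\sum_{i\notin U}b_i'$, and this sum is at most $2t$.

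In a reversed pair disjoint from $U$, the initially weaker firm must have $\beta b_i'>\alpha$. There are at most $2t\beta/\alpha$ such firms. Every reversed pair contains one of them or one of the at most $2t$ endpoints. ∎

Until the end of the proof of Theorem 6, put $m=2t$ and $[m]=\{1,\dots,m\}$. Implied constants depend only on $m$. For $Q\ge2$, define
$$F(Q)=\begin{cases}Q^{5/3}&m=2,\\ Q^3\log Q&m=4,\\ Q^{m-1}&m\ge6.\end{cases}$$
Then $Q_nF(Q_n)\asymp n$. Summing over powers of two $\delta$, we have
$$\sum_{Q^{2/3}\le\delta\le2Q}Q^3\delta^{m-4}\lesssim F(Q),\qquad \sum_{Q^{2/3}\le\delta\le Q/m}Q^3\delta^{m-4}\asymp F(Q),\tag{3}$$
where the second estimate holds for large $Q$.

**Proof of Proposition 7.** Let $X\ge n$ be the number of ordered pairs $(i,j)$, with $i=j$ allowed, such that $\Delta_i=\Delta_j$. It suffices to prove $X\gtrsim nQ_n$.

If $A_1,A_2,\dots$ are disjoint sets of firms and $\Delta$ takes at most $V_j$ values on $A_j$, the Cauchy–Schwarz inequality gives
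$$\sum_j\frac{|A_j|^2}{V_j}\le X.\tag{4}$$

Set $Q=\lceil2^{m+2}X/n\rceil$. By Proposition 4, $\Delta$ takes at most $2^m+m\le2^{m+1}$ values on each sector. By (4), the sectors of size greater than $Q$ contain at most $2^{m+1}X/Q\le n/2$ firms. Among the other sectors, those meeting $U$ contain at most $mQ$ firms. Call the remaining sectors *ordinary*.

List $U$ as $u_1,\dots,u_m$, with repetitions if $|U|<m$. Put $J(i)=\{j:u_j\in N(i)\}$, and call $i$ *deficient* if $J(i)\ne[m]$. For an ordinary sector $S$, let $e(S)$ be its number of deficient firms and let $p_j=d_{u_j}(S)$. All the $p_j$ lie in $[|S|-e(S),|S|]$.

By (2), $\Delta_i$ is determined by $J(i)$ and $(p_j)_{j\in J(i)}$. If $e(S)\le\delta$ and $\delta\ge1$, a given nonempty set $J$ allows at most $Q(2\delta+1)^{|J|-1}$ such tuples. Hence, on the union of the ordinary sectors with $e(S)\le\delta$, the increment takes

- $O(Q\delta^{m-1})$ values in all;
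- $O(Q\delta^{m-2})$ values on the deficient firms.

Take $\delta=Q^{2/3}$ in the first bound. Since $Q^{(2m+1)/3}\lesssim F(Q)$, inequality (4) shows that the ordinary sectors with $e(S)\le Q^{2/3}$ contain $O(\sqrt{XF(Q)})$ firms.

Group the other ordinary sectors by the power of two $\delta\in[Q^{2/3},2Q]$ with $\delta/2<e(S)\le\delta$. Let $R_\delta$ be the number of sectors in a group. The group contains at least $R_\delta\delta/2$ deficient firms, so (4) and the second bound give
$$\sum_\delta R_\delta^2\,\delta^{4-m}\lesssim XQ.$$
By Cauchy–Schwarz and (3), the number of firms in these groups is at most
$$Q\sum_\delta R_\delta\le Q\Big(\sum_\delta R_\delta^2\delta^{4-m}\Big)^{1/2}\Big(\sum_\delta\delta^{m-4}\Big)^{1/2}\lesssim\sqrt{XF(Q)}.$$

Altogether, $n\lesssim Q+\sqrt{XF(Q)}$. Since $X\le nQ$, this implies $n\lesssim QF(Q)$, and hence $Q\gtrsim Q_n$. Finally, $X\asymp nQ$. ∎

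The proof of Proposition 8 needs five lemmas. The first two produce many distinct increments, and the other three adjust the initial powers.

Let $Q$ be a large integer. An integer $p\in[Q,2Q]$ has at most one prime factor above $\sqrt{2Q}$, counted with multiplicity. Call $p$ *good* if it is odd and has such a factor. Call a set of good integers *admissible* if their large prime factors are distinct.

**Lemma 10.** *Distinct admissible sets have distinct sums of reciprocals. For large $Q$ and every integer $\delta\in[Q^{2/3},Q]$, there are $\Omega(Q\delta^{m-1})$ admissible $m$-sets of diameter less than $\delta$.*

*Proof.* Suppose that admissible sets $A$ and $A'$ have the same sum of reciprocals. Take $\pi a\in A$, where $\pi$ is its large prime factor, so that $a<\pi$. The prime $\pi$ divides no other member of $A$, so it divides the reduced denominator of the sum. It therefore divides exactly one member $\pi a'$ of $A'$, and $a'<\pi$. Now
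$$\frac1{\pi a}-\frac1{\pi a'}=\frac{a'-a}{\pi aa'}$$
is a signed sum of fractions whose denominators are prime to $\pi$. Hence $\pi$ divides $a'-a$, and $a=a'$. So $A\subseteq A'$, and equality follows by symmetry.

Each prime $\pi\in(\sqrt{2Q},Q/2]$ has at least $\lfloor Q/(2\pi)\rfloor\ge Q/(4\pi)$ odd multiples in $[Q,2Q)$. By Mertens' theorem, the sum of $1/\pi$ over these primes tends to $\ln2$. Thus $[Q,2Q)$ contains at least $Q/6$ good integers when $Q$ is large.

Cover $[Q,2Q)$ by at most $2Q/\delta$ disjoint half-open intervals of length $\delta$. At least $Q/(12\delta)$ of them contain $\delta/24$ or more good integers. Within one interval, a given large prime divides at most $\delta/\sqrt Q+1=o(\delta)$ integers. Each of these intervals therefore contains $\Omega(\delta^m)$ admissible $m$-sets. ∎

A *$Q$-layout* is a family of disjoint sectors with sizes in $[Q,2Q]$, together with a set $J(i)\subseteq[m]$ for each firm, such that

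- $|J(i)|\ge m-1$ for every $i$;
- every number $p_j(S)=|\{i\in S:j\in J(i)\}|$ is odd and at least $Q$.

As before, $i$ is deficient if $J(i)\neq[m]$. In a layout we put
$$\Delta_i=\sum_{j\in J(i)}\frac1{p_j(S^i)},$$
which will be the increment of $i$ in the final network.

**Lemma 11.** *For large $Q$, there is a $Q$-layout with $\Theta(F(Q))$ sectors in which only $O(Q^2F(Q))$ pairs of firms have the same value of $\Delta$.*

*Proof.* For each power of two $\delta\in[Q^{2/3},Q/m]$, draw $R_\delta=\lceil Q^3\delta^{m-4}\rceil$ sets uniformly from the admissible $m$-sets of diameter less than $\delta$. All draws are independent, and by (3) there are $\Theta(F(Q))$ of them.

For a drawn set $p_1<\dots<p_m$, create a sector of $p_m$ firms, said to have *scale* $\delta$. Choose disjoint subsets $D_j$ of sizes $p_m-p_j$, which is possible because $m\delta\le Q$. Put $J(i)=[m]\setminus\{j\}$ on $D_j$ and $J(i)=[m]$ elsewhere. Then $p_j(S)=p_j$, and the sector has fewer than $m\delta$ deficient firms.

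By Lemma 10, two firms have the same value of $\Delta$ exactly when their sets $\{p_j:j\in J(i)\}$ coincide. Consider two different sectors with scales $\delta\le\eta$, and condition on the first draw. The second draw equals the first with probability $O(1/(Q\eta^{m-1}))$. It contains a given $(m-1)$-set with probability $O(1/(Q\eta^{m-2}))$, since there are at most $2\eta$ choices for the remaining element. The expected number of equal pairs between the two sectors is thus
$$O\Big(\frac{Q^2}{Q\eta^{m-1}}+\frac{\delta\eta}{Q\eta^{m-2}}\Big).$$
Multiplying by $R_\eta$ and summing over the scales $\eta\ge\delta$ gives
$$O\Big(\sum_{\eta\ge\delta}\Big(\frac{Q^4}{\eta^3}+\frac{Q^2\delta}{\eta}\Big)\Big)=O(Q^2),$$
because $\delta\ge Q^{2/3}$. Each sector also has only $O(Q^2)$ internal pairs. The expected total is therefore $O(Q^2F(Q))$, and some outcome meets this bound. ∎

The next lemma is a form of the rounding theorem of Beck and Fiala (1981). We include their argument for completeness.

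**Lemma 12.** *Let $Y_1,\dots,Y_s$ be random vectors, each taking finitely many values. Suppose that their entries are nonnegative and that the entries of each vector always sum to at most $\kappa>0$. Then there are values $y_i$ in the support of $Y_i$ such that*
$$\Big\|\sum_iy_i-\sum_i\mathbb EY_i\Big\|_\infty\le2\kappa .$$

*Proof.* Start with the weights $\lambda_{i,y}=\Pr(Y_i=y)$. Call a weight *floating* if it lies in $(0,1)$. Call a coordinate *active* if its entries in the vectors $y$, summed over the floating pairs $(i,y)$, exceed $2\kappa$.

Suppose that $f>0$ weights are floating. Fewer than $f/2$ coordinates are active. At most $f/2$ indices $i$ have floating weights, since each such index has at least two. We can therefore move the floating weights in a nonzero direction that preserves every sum $\sum_y\lambda_{i,y}$ and every active coordinate of $\sum_{i,y}\lambda_{i,y}\,y$. Move until another weight reaches $0$ or $1$, and repeat.

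At the end, the weights select one value for each $i$. A coordinate is unchanged while it is active. Once inactive, it stays inactive and changes by at most $2\kappa$ in total. ∎

**Lemma 13.** *Let $Q$ be large and $Q\le R\le Q^m$. Let $V$ be the union of $R$ disjoint sectors with sizes in $[Q,2Q]$, and let $w_i$, for $i\in V$, be integers with $|w_i|\le5mR$. There is a graph on $V$ and $O(Q)$ new nodes such that:*

1. *no link lies inside $V$, and all nodes of $V$ have the same degree;*
2. *each new node has at most one neighbor in each of the $R$ sectors;*
3. *for some constant $B$, every $i\in V$ satisfies $\sum_{h\in N(i)}d_h=B+w_i$.*

*Proof.* We arrange the new nodes in families, in such a way that each node of family $f$ ends with degree $W+\theta_f$ for a common $W$. Each firm chooses families whose *offsets* $\theta_f$ add up to $w_i$ plus a constant. The difficulty is that these choices themselves determine the degrees.

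*STEP 1: the families.* Put
$$n_0=|V|,\qquad z=\big\lfloor(R/100)^{1/(m+1)}\big\rfloor,\qquad P=z^{m+1},\qquad k=2000m+3 .$$
For large $Q$, we have $R/200\le P\le R/100$ and $2\le z=o(Q)$. Choose a multiple $G$ of $z$ in $[10Q,11Q]$. Then $GP\le0.11\,n_0$ and $n_0/P\le400Q$.

Each family has an offset $\theta_f\in[0,P]$ and a *mass* $\mu_f$, and it contains $G\mu_f$ nodes.

- For $0\le j\le m$ and $0\le g<z$, there is a *digit family* $(j,g)$ with offset $gz^j$ and mass $2/z$.
- There are two *block families*, with offsets $0$ and $P$, each of mass $2k$.

The total mass is $2(m+1)+4k$, so there are $O(Q)$ nodes. Moreover,
$$\sum_f\mu_f\theta_f=P-1+2kP\le3kP.$$
Define the real number $\sigma$ by
$$G\sum_f\mu_f(\theta_f+\sigma)=kn_0 .$$
Then $0<G\sigma\le n_0/4$. The numbers $\tau_f=G\mu_f(\theta_f+\sigma)/(kn_0)$ form a probability distribution on the families, and they satisfy $k\tau_f\le\mu_f$.

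*STEP 2: random lists.* Let $B_0$ be an integer, fixed below. Each firm $i$ forms a list of families, with repetitions allowed, in three parts.

- **(a)** It draws $k$ families independently from $\tau$. Let $Z\in[0,kP]$ be the sum of their offsets.
- **(b)** It draws $x$ uniformly from $\{0,\dots,P-1\}$, independently of (a). Let $x'\in\{0,\dots,P-1\}$ be the residue of $B_0+w_i-Z-x$ modulo $P$. It lists the $2(m+1)$ digit families given by the base-$z$ digits of $x$ and $x'$.
- **(c)** It computes the integer $s_i=(B_0+w_i-Z-x-x')/P$. It lists the block family of offset $P$ exactly $s_i$ times, and the other block family $4k-s_i$ times.

Both $x$ and $x'$ are uniform, whatever $B_0$ is. Hence $\bar s=n_0^{-1}\sum_i\mathbb Es_i$ is an affine function of $B_0$ with slope $1/P$. Choose $B_0$ so that $|\bar s-2k|\le1/P$. In every outcome,
$$|s_i-\bar s|\le\frac{10mR+kP+P}{P}\le2000m+k+1=2k-2 .$$
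Thus $0\le s_i\le4k$, and part (c) is well defined. Every list has length $\Lambda=5k+2(m+1)$, and its offsets sum to $B_0+w_i$.

The expected number of occurrences of $f$ in one list is at most $k\tau_f+2\mu_f\le3\mu_f$. Over all lists, it is
$$n_0k\tau_f+n_0\mu_f+\epsilon_f=G\mu_f\Big(\theta_f+\sigma+\frac{n_0}G\Big)+\epsilon_f,\tag{5}$$
where $\epsilon_f=0$ for digit families and $|\epsilon_f|\le n_0/P\le400Q$ for block families.

*STEP 3: rounding.* Record each list as a vector with one coordinate for each family and one for each pair of a family and a sector. An occurrence of $f$ in the list of $i$ is counted in the coordinates $f$ and $(f,S^i)$. Lemma 12, with $\kappa=2\Lambda$, selects one possible list for each firm so that every total is within $4\Lambda$ of its expectation.

Since $Q\mu_f\to\infty$ uniformly in $f$, the following statements hold for large $Q$.

- Family $f$ occurs at most $6Q\mu_f+4\Lambda\le G\mu_f$ times in each sector.
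- By (5), its total number of occurrences, divided by $G\mu_f$, differs from $\theta_f+\sigma+n_0/G$ by at most $20/k+o(1)<1$.

*STEP 4: the links.* Order the occurrences of $f$ sector by sector, and assign them cyclically to the $G\mu_f$ nodes of the family. Each occurrence links its firm to the assigned node. No node receives two occurrences from one sector, so the graph is simple and properties 1 and 2 hold.

Each node of family $f$ now has degree within $2$ of $\theta_f+\sigma+n_0/G$. Put $W=\lceil\sigma+n_0/G\rceil+2$ and add five more nodes. Join each node of family $f$ to as many of these five as are needed to make its degree exactly $W+\theta_f$. Property 3 then holds with $B=\Lambda W+B_0$. ∎

**Lemma 14.** *Let $Q$ be large, and consider a $Q$-layout with $R$ sectors, where $Q\le R\le Q^m$. One can add a sector $S_0$ of $O(Q)$ firms and choose the links so that:*

1. *$S_0$ contains pairwise nonadjacent firms $u_1,\dots,u_m$ with $N(u_j)=\{i:j\in J(i)\}$;*
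2. *all firms of the layout have the same degree, and all their neighbors lie in $S_0$;*
3. *for some constant $B$, every firm of the layout has $c_i=B-\Delta_i/2$.*

*Proof.* All new nodes are placed in $S_0$. Create $u_1,\dots,u_m$ with the required neighbors, and create a reserve of $2Q$ nodes. We first obtain property 3 modulo $1$.

For each $j$ and each value $p$ taken by $p_j(\cdot)$, create a node $h_{j,p}$. Join it to $N(u_j)\cap S$ for every sector $S$ with $p_j(S)=p$. Also join it to fewer than $p$ reserve nodes, so that
$$d_{u_j}+d_{h_{j,p}}\equiv\frac{p-1}2\pmod p .$$
For a firm $i$ with $j\in J(i)$ and $p_j(S^i)=p$, these two nodes together contribute $\frac12-\frac1{2p}$ to $c_i$, modulo $1$. At this stage,
$$c_i\equiv\frac{|J(i)|}2-\frac{\Delta_i}2\pmod1 .$$

The number of deficient firms in $S$ is $e(S)=m|S|-\sum_jp_j(S)$. It is even, because $m$ is even and the $p_j(S)$ are odd. For each positive value $e$ that occurs, create two nodes. Join both to all deficient firms of all sectors with $e(S)=e$, and join one of them to $e/2$ reserve nodes. This adds $\frac12$, modulo $1$, to $c_i$ for each deficient firm.

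Now every firm of the layout has degree $2m$, and $w_i=-(c_i+\Delta_i/2)$ is an integer. We have used $O(Q)$ nodes. Each $u_j$ contributes at most $2QR/Q=2R$ to $c_i$, and each other neighbor contributes at most $R+1$. Hence $|w_i|\le5mR$.

Add the graph of Lemma 13, using fresh nodes. The earlier contributions to $c_i$ are unchanged. Each new neighbor $h$ of $i$ has $d_h(S^i)=1$, so $c_i$ increases by $B+w_i$ and becomes $B-\Delta_i/2$. ∎

**Proof of Proposition 8.** Take $Q=\lceil AQ_n\rceil$, with the constant $A$ so large that the layout of Lemma 11 has at least $n$ firms. Let $KQ$ bound the size of $S_0$ in Lemma 14, where $K$ depends only on $m$.

Discard sectors until the number of firms lies between $n-(K+2)Q$ and $n-KQ$. The remaining number of sectors satisfies $R\asymp n/Q\asymp F(Q)$, so $Q\le R\le Q^m$ for large $n$. Apply Lemma 14, and add isolated firms to $S_0$ until there are exactly $n$ firms. Then $|S_0|=O(Q_n)$.

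Add the $t$ links $\{u_1,u_2\},\dots,\{u_{m-1},u_m\}$. Property 1 holds by construction. By (2), the increments outside $S_0$ are the numbers $\Delta_i$ of the layout. All firms outside $S_0$ have the same $a_i$, so (1) and Lemma 14 give property 2. Property 3 follows from Lemma 11, since $Q^2F(Q)\asymp nQ_n$. ∎

**Proof of Theorem 6.** Pairs with equal increments are unreversed, so Proposition 7 gives the lower bound. In the network of Proposition 8, every pair outside $S_0$ with distinct increments is reversed. The other pairs number at most $n|S_0|+O(nQ_n)=O(nQ_n)$. ∎

For Theorem 9 we need one more lemma. Much sharper counts for the underlying equation are known (Heath-Brown, 2003), but an elementary argument is enough here.

**Lemma 15.** *The sums $1/p+1/q$, over integers $1\le p\le q\le Q$, take $(\frac12+o(1))Q^2$ distinct values.*

*Proof.* Fix an integer $g\ge1$, and discard the pairs with $\gcd(p,q)>g$. There are at most $Q^2/g$ of them. For a remaining pair, $x=\gcd(p+q,pq)$ divides both $p^2$ and $q^2$, so $x\le g^2$.

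Suppose that two different remaining pairs give the same reduced fraction $a/b$. Then
$$(p+q,\,pq)=x(a,b),\qquad(p'+q',\,p'q')=y(a,b),$$
with $x\ne y$ and $x,y\le g^2$. From $p'^2-yap'+yb=0$, we obtain
$$y(p-p')(q-p')=(y-x)p'^2 .$$
For given $x,y,p'$, the right-hand side is a nonzero integer of absolute value at most $g^2Q^2$. It has $Q^{o(1)}$ divisors, so there are $Q^{o(1)}$ choices of $(p,q)$. Thus only $Q^{1+o(1)}$ remaining pairs share their sum with another. Let $Q\to\infty$ and then $g\to\infty$. ∎

**Proof of Theorem 9.** *Upper bound.* Let $\{u,v\}$ be the new link. It suffices to bound the number of distinct increments. The sectors meeting $\{u,v\}$ give $O(1)$ values. In any other sector $S$, put $p=d_u(S)$ and $q=d_v(S)$. By (2), the possible increments there are $0$, $1/p$, $1/q$ and $1/p+1/q$.

The distinct positive values of $p$ have sum at most $n$, so there are at most $\sqrt{2n}$ of them. The same holds for $q$.

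Let $K$ be the number of distinct increments of the last kind, and choose a sector for each. These sectors have distinct multisets $\{p,q\}$, and each has at least $\max(p,q)$ firms. Exactly $s$ multisets have maximum $s$. If $Q$ is the largest integer with $Q(Q+1)/2\le K$, it follows that
$$n\ge\sum_{s\le Q}s^2\ge Q^3/3 .$$
Hence $K\le\frac12(3n)^{2/3}+O(n^{1/3})$, and $L(n)\le\frac12(3n)^{2/3}+O(\sqrt n)$.

*Lower bound.* Fix $\varepsilon\in(0,1)$ and put $Q=\lfloor(1-\varepsilon)(3n)^{1/3}\rfloor$. By Lemma 15, we can choose $(\frac12-o(1))Q^2$ pairs with $\sqrt Q\le p\le q\le Q$ such that neither $p$ nor $q$ is a power of two and the sums $1/p+1/q$ are distinct.

For each pair, create a sector of $q$ firms. Join $v$ to all of them and $u$ to $p$ of them, and choose a common neighbor $i$ as the *representative* of the sector. These sectors contain at most $(1+o(1))Q^3/3$ firms. Place $u$, $v$ and all further nodes in one more sector $S_0$, starting with a reserve of $B=\lceil3Q^{5/2}\rceil$ nodes.

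For a representative $i$, put $\Delta_i=1/p+1/q$ and
$$\xi_i=\frac{d_u}p+\frac{d_v}q+\frac{\Delta_i}2=\frac{2d_u+1}{2p}+\frac{2d_v+1}{2q}\le2Q^{5/2}+1 .$$
Since $p$ is not a power of two, separating its odd part gives $2p=x_1x_2$ with coprime $x_1,x_2\le p$. Likewise, $2q=x_3x_4$ with coprime $x_3,x_4\le q$. By the Chinese remainder theorem, there are integers $0\le y_j<x_j$ for which $\xi_i+\sum_{j\le4}y_j/x_j$ is an integer. Put
$$x_5=1,\qquad y_5=B-\xi_i-\sum_{j\le4}\frac{y_j}{x_j},$$
so that $y_5$ is an integer in $[0,B]$ for large $Q$.

For $j=1,\dots,5$, add a node joined to $y_j$ reserve nodes and to $x_j$ firms of $S^i$, including $i$. It contributes $1+y_j/x_j$ to $c_i$. Every representative now has
$$a_i=7,\qquad c_i=B+5-\Delta_i/2 .$$

Next, add a clique of $Q^2$ nodes, each joined to every representative. This raises $a_i$ and $c_i$ by amounts that do not depend on the representative. The sector $S_0$ has $O(Q^{5/2})=o(n)$ firms, so for large $n$ we can add isolated firms to reach exactly $n$.

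By (1) and (2), the link $\{u,v\}$ changes the power of each representative from $\Gamma-\beta\Delta_i/2$ to $\Gamma+\beta\Delta_i/2$, for a common $\Gamma$. Since the $\Delta_i$ are distinct, all pairs of representatives are reversed.

It remains to compare the representatives with the other firms. The following bounds hold both before and after the link is added.

- The clique gives each representative power at least $\beta Q^2(Q^2-1)$, which has order $n^{4/3}$.
- Any other firm outside $S_0$ has at most six neighbors, and hence power at most $6(\alpha+\beta n)$.
- A firm $h\in S_0$ has $b_h=0$, and hence power at most $\alpha n$.

For large $n$, the representatives therefore occupy the top positions. Their number is $(\frac12-o(1))(1-\varepsilon)^2(3n)^{2/3}$. Letting $\varepsilon\to0$ completes the proof. ∎
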